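# Stabilizing Lockdowns with the Fewest Infections: A Sharp Budget Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liu and Olshevsky showed how to compute the cheapest fixed lockdown under which infections on a connected travel network decay at a prescribed rate. Let $c^*$ be its cost. We ask which stabilizing lockdown within a budget $B\ge c^*$ infects the fewest people in the exact nonlinear model, and how much an efficient algorithm must overspend to compete with it. We assume that $B$ suffices to halve the activity of a location of average cost. A polynomial-time algorithm then finds a stabilizing lockdown of cost at most $c^*+(1+\varepsilon)B$ with at most $2+1/\varepsilon$ times the optimal number of infections. In the worst case, the extra $c^*$ is unavoidable. Fix $\phi\in(0,1]$ and $1\le\lambda<1+\phi$. Unless P = NP, no polynomial-time algorithm spending at most $\lambda B$ comes within a factor $2^{n^{1-\varepsilon}}$ of the optimum on all $n$-location instances with $c^*\le\phi B$. With no bound on $c^*/B$ other than $1$, the threshold is therefore twice the budget.

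## 1. Introduction

A lockdown is expected to make an epidemic decline at a guaranteed rate, and to keep the total number of infections small. Ma, Liu and Olshevsky [1] gave efficient algorithms for the first goal. They compute the cheapest *stabilizing* lockdown, meaning one that satisfies an eigenvalue bound. For the second goal they report knowing no efficient method. Their experiments also show that the goals differ: at aggressive decay rates, their lockdown can cause more infections than a uniform lockdown of the same cost.

This suggests a question that, to our knowledge, has not been studied. A planner who can afford more than the cheapest stabilizing lockdown has many stabilizing lockdowns to choose from. Which of them infects the fewest people, and can it be found?

The naive approach designs one lockdown for each goal and imposes the stricter of the two at every location. This looks wasteful, because every restriction helps with both goals, and a joint design should be able to make the same spending serve both.

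Here we show that the naive approach is optimal in its worst-case spending. It can be carried out in polynomial time, provided the budget is at least the average cost coefficient, and it comes within a constant factor of the fewest infections. Unless P = NP, any polynomial-time method that promises to spend less, by a fixed fraction of the budget, must sometimes miss the optimum by a nearly exponential factor.

## 2. Results

We use the model and cost of [1], with $n$ locations.

**A network model of COVID-19.** Let $s_i,x_i^{\rm a},x_i^{\rm s}$ be the susceptible, asymptomatic and symptomatic fractions at location $i$. They evolve by

$$
\begin{aligned}
\dot s_i&=-s_i\sum_j a_{ij}(\beta^{\rm a}x^{\rm a}_j+\beta^{\rm s}x^{\rm s}_j),\\
\dot x_i^{\rm a}&=-\dot s_i-(\kappa+r^{\rm a})x_i^{\rm a},\\
\dot x_i^{\rm s}&=\kappa x_i^{\rm a}-r^{\rm s}x_i^{\rm s}.
\end{aligned}\tag{1}
$$

The nonnegative constants $\beta$, $r$ and $\kappa$ are the rates of transmission, recovery and symptom onset. The SIR and SEIR models are special cases.

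**Lockdown model.** Location $i$ has $N_i>0$ residents, who visit location $l$ at rate $\tau_{il}\ge0$. Put $m_l=\sum_iN_i\tau_{il}$. A lockdown is a vector $z\in(0,1]^n$, and it determines the matrix $(a_{ij})$ through

$$A_z=\tau\,\mathrm{diag}(z)K,\qquad K=\mathrm{diag}(m)^{-1}\tau^\top\mathrm{diag}(N).$$

Fix a decay rate $0\le\alpha<\min(r^{\rm s},\kappa+r^{\rm a})$. The lockdown is *stabilizing* if every eigenvalue of

$$\begin{pmatrix}\beta^{\rm a}\mathrm{diag}(s(0))A_z-(\kappa+r^{\rm a})&\beta^{\rm s}\mathrm{diag}(s(0))A_z\\ \kappa&-r^{\rm s}\end{pmatrix}$$

has real part at most $-\alpha$, where scalars denote multiples of the identity. Its total number of new infections is

$$I(z)=\sum_iN_i\,\big(s_i(0)-s_i(\infty)\big).$$

Throughout, the data are rational, $\tau$ has no zero row or column, and $A_{\mathbf 1}$ is strongly connected. We also assume $s(0)>0$, $x^{\rm a}(0)\neq0$ and $\beta^{\rm a}+\kappa\beta^{\rm s}>0$.

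**Lockdown cost.** Given coefficients $c_l>0$, the cost is

$$c(z)=\sum_lc_l\left(\frac1{z_l}-1\right).$$

We write $\bar c=\sum_lc_l$, and $c^*$ for the least cost of a stabilizing lockdown.

### 2.1. Analytical Results

For a budget $B\ge c^*$, define

$$I^*=\inf\{I(z):\ z\text{ is stabilizing and }c(z)\le B\}.$$

We assume $B\ge\bar c/n$. Halving the activity of location $l$ costs $c_l$, so this excludes only very small budgets.

**Main theoretical contribution.** Consider instances in which stabilization alone takes at most a fraction $\phi$ of the budget, and allow an algorithm to spend $\lambda B$. Theorem 2 in the Supplementary Information locates a transition at $\lambda=1+\phi$.

- If $\lambda>1+\phi$, a stabilizing lockdown with $O(I^*)$ infections can be found in polynomial time. The constant depends only on $\lambda-1-\phi$.
- If $1\le\lambda<1+\phi$, finding one with at most $2^{n^{1-\varepsilon}}I^*$ infections is NP-hard for every fixed $\varepsilon\in(0,1)$, even in the SIR model.

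One can also put a price $w$ on each infection and minimize $c(z)+wI(z)$ over stabilizing lockdowns. When $c^*\ge\bar c/n$, the approximation threshold of that problem is exactly $2$ (Corollary 3).

The algorithm relies on a linear program over probability distributions, whose solution can be converted into a lottery over actual lockdowns with almost no loss.

The lower bound exploits a difference between the two goals. The eigenvalue can be governed by tiny, very active groups that hardly affect $I(z)$. Each such group needs some restriction among the places it visits. Keeping $I(z)$ small, in contrast, can require cutting every route to a large city. We build networks in which a well-chosen cut would also serve all the groups, but it is NP-hard to find a cheap cut that serves more than a small fraction of them.

## 3. Discussion

The theorem supports a simple use of a surplus budget: meet the required decay rate with the method of [1], and design the remaining restrictions against the final size directly. The resulting overhead is about $c^*$, which is small when the decay requirement is cheap to meet.

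The lower bound is a worst-case statement. Its instances have exponentially different populations and contact rates, so it does not rule out better joint designs on real mobility data. The algorithm is polynomial but far from nearly linear, and we have not tested it numerically. We leave open the boundary case $\lambda=1+\phi$, the best constant above the threshold, and exponentially small budgets.

---

# Supplementary Information

## S1. Related work

The closest work is [1], whose lockdown model comes from [2]. It solves the problem with the eigenvalue bound alone. Talaei et al. [3] impose the same kind of bound inside a time-varying optimal control problem. They note that the problem is nonconvex and treat it by model predictive control.

Other papers address the number of infections. Ogura and Preciado [4] optimize an upper bound on it. Yi et al. [5] study edge deletion, again using an upper bound in the deterministic model, and prove NP-hardness when the reproduction number exceeds one. Our lower bound concerns continuous controls, all of which keep the reproduction number at most $1/2$. For the SIS steady state, Mai, La and Battou [6] give convex relaxations that are exact when infections are sufficiently costly.

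We borrow several techniques. Optimizing over marginal distributions and rounding at a common quantile is standard in submodular minimization [7]. Stochastic dominance constraints were studied in [8]. The trade between overspending and outbreak size parallels the bicriteria algorithm for cuts in [9]. Lemma 8 combines the complementary-set idea of [10] with a recursive composition in the spirit of [11]. A related inapproximability result for colored paths appears in [12].

## S2. Mathematical Background

### S2.1. The Increasing Concave Order

All random variables below take finitely many values. Write $X\preceq Y$ if $\mathbb Ev(X)\le\mathbb Ev(Y)$ for every concave nondecreasing $v$. Applying such a function to both sides preserves the order.

Let $q_X$ be the quantile function of $X$, and put $L_X(t)=\int_0^tq_X$. Then

$$\mathbb E\min(X,a)=\min_{0\le t\le1}\big[L_X(t)+(1-t)a\big].\tag{2}$$

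The following are equivalent [13, Section 4.A]:

- $X\preceq Y$;
- $L_X\le L_Y$;
- $X$ and $Y$ can be coupled so that $\mathbb E[X\mid Y]\le Y$.

The coupling and Jensen's inequality show that if positive variables $X\preceq Y$ have different laws, then $\mathbb E[1/X]>\mathbb E[1/Y]$.

The *comonotone sum* $\bigoplus_iX_i$ is the variable with quantile function $\sum_iq_{X_i}$. The functions $L_{X_i}$ add, so this sum is monotone for $\preceq$ in each argument.

### S2.2. Label Cover

An instance of Label Cover is a bipartite graph without isolated vertices, with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $uv$, where $u$ is the left endpoint. A labeling $\ell$ of the vertices satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$.

By [14, 15], for every $\xi>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases. In a YES instance, some labeling satisfies every edge. In a NO instance, no labeling satisfies more than a fraction $\xi$ of the edges.

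## S3. Analytical Calculations

### S3.1. Stability and Final Size

Put

$$b_\alpha=\frac{\beta^{\rm s}\kappa+\beta^{\rm a}(r^{\rm s}-\alpha)}{(\kappa+r^{\rm a}-\alpha)(r^{\rm s}-\alpha)}.$$

It is shown in [1, SI, "Lockdown Design"] that $z$ is stabilizing if and only if $b_\alpha\,\rho(\mathrm{diag}(s(0))A_z)\le1$, where $\rho$ is the spectral radius. Equivalently,

$$\mathrm{diag}(m_l/z_l)-b_\alpha\,\tau^\top\mathrm{diag}(N_is_i(0))\,\tau\quad\text{is positive semidefinite.}\tag{3}$$

Decreasing $z$ preserves (3). In the variables $1/z_l$, computing $c^*$ is a semidefinite program whose feasible set is closed upward and has an explicit interior point. The ellipsoid method [16] therefore finds, in polynomial time, a stabilizing lockdown whose cost exceeds $c^*$ by at most any prescribed positive rational.

We next record the standard final size relation. Define $f(h)=1-e^{-h}$, applied entrywise, and

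$$d=K\Big(b_0x^{\rm a}(0)+\frac{\beta^{\rm s}}{r^{\rm s}}x^{\rm s}(0)\Big),\quad F=b_0K\,\mathrm{diag}(s(0)),\quad g(h)=d+Ff(h).$$

Put $W_i=N_is_i(0)$.

**Lemma 1.** *Let $h_i(z)=\log(s_i(0)/s_i(\infty))$. Then $I(z)=\sum_iW_if(h_i(z))$, and $h(z)$ is a fixed point of*

$$\Phi_z(h)=\tau\,\mathrm{diag}(z)\,g(h).$$

*If $\bar h\ge0$ and $\Phi_z(\bar h)\le\bar h$, then $h(z)\le\bar h$. In particular, $I$ is nondecreasing in $z$.*

*Proof.* We have $(s+x^{\rm a})'=-(\kappa+r^{\rm a})x^{\rm a}$, and $s$ is monotone. Hence $x^{\rm a}$ is integrable and tends to zero, and the same follows for $x^{\rm s}$. Integrating (1) gives

$$(\kappa+r^{\rm a})\int x^{\rm a}=x^{\rm a}(0)+s(0)-s(\infty),\qquad r^{\rm s}\int x^{\rm s}=x^{\rm s}(0)+\kappa\int x^{\rm a}.$$

Substituting into $h=A_z\int(\beta^{\rm a}x^{\rm a}+\beta^{\rm s}x^{\rm s})$ yields the fixed point equation.

Since $d\ne0$, strong connectivity forces $\bar h>0$. Suppose that $t=\max_ih_i/\bar h_i>1$. Strict concavity of $f$ gives $h\le\Phi_z(t\bar h)<t\Phi_z(\bar h)\le t\bar h$ in every coordinate, a contradiction. Finally, if $z\le z'$, we may take $\bar h=h(z')$. ∎

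### S3.2. Lockdown Design

We state the main theorem first. Its two parts are then proved through separate sequences of lemmas.

**Theorem 2.** *Consider instances of the model in Section 2 with $B\ge\max(c^*,\bar c/n)$.*

1. *Given a rational $\varepsilon\in(0,1]$, one can compute a stabilizing lockdown $z$ with*
$$c(z)\le c^*+(1+\varepsilon)B,\qquad I(z)\le(2+1/\varepsilon)\,I^*,$$
*in time polynomial in the input length and $1/\varepsilon$.*

2. *Fix $\phi\in(0,1]$, $1\le\lambda<1+\phi$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, on every instance with $c^*\le\phi B$, a stabilizing lockdown $z$ with*
$$c(z)\le\lambda B,\qquad I(z)\le2^{n^{1-\varepsilon}}I^*.$$
*This holds even for the SIR model with recovery rate $1$ and $\alpha=1/2$.*

**Corollary 3.** *Consider minimizing $c(z)+wI(z)$ over stabilizing lockdowns, where $w\ge0$ is part of the input and $c^*\ge\bar c/n$. For each fixed $\varepsilon\in(0,1)$, a $(2+\varepsilon)$-approximation can be found in polynomial time, and finding a $(2-\varepsilon)$-approximation is NP-hard.*

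For part 1, we first ignore stability and allow the lockdown to be random.

**Proposition 4.** *Let $B\ge\bar c/n$ and $\zeta\in(0,1]$. In time polynomial in the input length and $1/\zeta$, one can compute step functions $z(t)\in(0,1]^n$ and $\hat I(t)\ge I(z(t))$ on $(0,1)$ such that*

$$\int_0^1c(z(t))\,dt\le(1+\zeta)B,\qquad\int_0^1\hat I(t)\,dt\le(1+\zeta)\inf_{c(z)\le B}I(z).$$

We begin by setting up a grid. Choose an integer $Q\ge2$ of polynomial bit length such that:

- the row sums of $\tau$ and the entries of $d+F\mathbf 1$ are at most $Q$;
- the nonzero entries of $\tau,F,d$, and the numbers $c_l/(B+c_l)$, are at least $1/Q$.

Let $k=\lceil16(n+1)/\zeta\rceil$ and $\gamma=1+1/k$. Let $\theta$ be the largest integer power of $\gamma$ that is at most $Q^{-5n}/(k+1)$. The grid $\Gamma$ consists of the powers of $\gamma$ in $[\theta,1/\theta]$, and has polynomial size.

We replace $f$ by a concave nondecreasing function $\hat f$ that is rational on $\Gamma$ and satisfies $f\le\hat f\le\min(1,\gamma f)$ there. To obtain it, choose rational values in these ranges and take their least concave nondecreasing majorant.

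For $X$ with values in $[\theta,1/\theta]$, let $\mathcal RX$ be its mean-preserving random rounding to the neighboring grid points. Then $q_{\mathcal RX}\ge q_X/\gamma$. On $\Gamma$, every concave nondecreasing function is a constant plus a nonnegative combination of the functions $\min(\cdot,a)$ with $a\in\Gamma$. So for $Y$ with values in $\Gamma$,

$$\mathcal RX\preceq Y\iff\mathbb E\min(X,a)\le\mathbb E\min(Y,a)\ \text{ for all }a\in\Gamma.\tag{4}$$

In particular, $\mathcal R$ preserves $\preceq$.

**Definition.** A *relaxed lockdown* consists of a law for $H_i\in\Gamma$ for each $i$, and a law for a pair $(Z_l,G_l)\in\Gamma^2$ for each $l$, with $Z_l\le1$ and $G_l\le2Q$. These must satisfy

$$\mathcal R\Big(\theta+d_l+\bigoplus_iF_{li}\hat f(H_i)\Big)\preceq G_l,\tag{5}$$

$$\mathcal R\Big(\theta+\bigoplus_l\tau_{il}Z_lG_l\Big)\preceq H_i,\tag{6}$$

$$\sum_lc_l\,\mathbb E[1/Z_l]\le\gamma^6(B+\bar c).\tag{7}$$

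Its *value* is $\sum_iW_i\,\mathbb E\hat f(H_i)$. The arguments of $\mathcal R$ lie in $[\theta,1+2Q^2]$, so the rounding is defined.

**Lemma 5.** *The relaxed lockdowns are the projection of a rational polytope with a description of polynomial size.*

*Proof.* Constraint (7) is linear in the probabilities. Constraints (5) and (6) have the form $\mathcal R(x_0+\bigoplus_jX_j)\preceq Y$, where each $X_j$ takes values in a known set of polynomial size and has a law that is linear in the unknowns.

The number $L_X(t)$ is the minimum of $\sum_xx\,\nu(x)$ over weights $0\le\nu(x)\le\mathbb P(X=x)$ of total mass $t$. By (2) and (4), the constraint therefore holds exactly when, for each $a\in\Gamma$, there are $t\in[0,1]$ and such weights $\nu_j$ for each $X_j$, all of mass $t$, with

$$tx_0+\sum_j\sum_xx\,\nu_j(x)+(1-t)a\le\mathbb E\min(Y,a).$$

These conditions are linear. ∎

**Lemma 6.** *If $c(z)\le B$, there is a relaxed lockdown of value at most $\gamma^2I(z)$.*

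*Proof.* Write $h=h(z)$ and $g=g(h)$. The budget gives $z\ge1/Q$, so some $h_j\ge Q^{-3}$. Since $f(x)\ge\min(x,1)/2$, we have $h_i\ge Q^{-4}\min(h_j,1)$ whenever $a_{ij}>0$. By strong connectivity, all entries of $h$ and $g$ are at least $Q^{-5n}$, and hence at least $(k+1)\theta$.

We use constant random variables. Let $H$ be $h$ rounded up to the grid, so that $\hat f(H)\le\gamma^2f(h)$. Let $G$ be $\theta+d+F\hat f(H)$ rounded up. Then (5) holds and $G\le\gamma^4g\le2Q$.

Let $Z$ be $\gamma^{-5}z$ rounded down. Then $Z\ge\gamma^{-6}z\ge\theta$, which gives (7). Finally,

$$\theta+\sum_l\tau_{il}Z_lG_l\le\theta+h_i/\gamma\le h_i\le H_i,$$

which gives (6). ∎

**Lemma 7.** *One can compute in polynomial time a relaxed lockdown of minimum value for which (5) and (6) are equalities in law.*

*Proof.* Among relaxed lockdowns of minimum value, maximize $\sum_l\mathbb E[1/G_l]+\sum_i\mathbb E[1/H_i]$. By Lemma 5, this takes two linear programs.

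Suppose that (6) is not an equality for some $i$. Replace $H_i$ by the left side of (6). This lowers $\hat f(H_i)$ in the order $\preceq$, so (5) is preserved and the value does not increase. But $\mathbb E[1/H_i]$ strictly increases, a contradiction.

Suppose that (5) is not an equality for some $l$, and call its left side $G'$. Then $G'\le\gamma(Q+1)\le2Q$. Couple $G'$ with $G_l$ so that $\mathbb E[G'\mid G_l]\le G_l$, with $G'$ conditionally independent of $Z_l$ given $G_l$. Then

$$\mathbb E[Z_lG'\mid Z_l,G_l]\le Z_lG_l,$$

so $Z_lG'\preceq Z_lG_l$ by Jensen's inequality. Replacing $(Z_l,G_l)$ by $(Z_l,G')$ therefore preserves all constraints and the value. It strictly increases $\mathbb E[1/G_l]$, again a contradiction. ∎

*Proof of Proposition 4.* Take the relaxed lockdown of Lemma 7. Let $\tilde h_i,\tilde g_l,\tilde p_l$ be the quantile functions of $H_i$, $G_l$ and $Z_lG_l$. Define

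$$z_l(t)=\frac{\tilde p_l(t)}{\gamma^2\tilde g_l(t)},\qquad\hat I(t)=\sum_iW_i\hat f(\tilde h_i(t)).$$

These functions have polynomially many steps, and $z_l(t)\le1$ because $Z_l\le1$.

Equality in (5) and (6) gives $\tilde g\ge g(\tilde h)/\gamma$ and $\tilde h\ge\tau\tilde p/\gamma$ at every $t$. Hence

$$\Phi_{z(t)}(\tilde h(t))\le\tau\tilde p(t)/\gamma\le\tilde h(t).$$

Lemma 1 now gives $I(z(t))\le\hat I(t)$. The integral of $\hat I$ is the value of the relaxed lockdown, so Lemma 6 and $\gamma^2\le1+\zeta$ give the bound on infections.

For the cost, note that $\tilde g_l$ is nondecreasing and $1/\tilde p_l$ is nonincreasing. The rearrangement inequality gives

$$\int_0^1\frac{\tilde g_l}{\tilde p_l}\,dt\le\mathbb E\Big[\frac{G_l}{Z_lG_l}\Big]=\mathbb E[1/Z_l].$$

Using (7), $\bar c\le nB$ and $\gamma^8\le1+16/k$, we conclude that

$$\int_0^1c(z(t))\,dt\le\gamma^8(B+\bar c)-\bar c\le(1+\zeta)B.\qquad∎$$

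*Proof of Theorem 2, part 1.* Apply Proposition 4 with $\zeta=\varepsilon^2/8$. By Markov's inequality, the set of $t$ with $c(z(t))\le(1+\varepsilon-\zeta)B$ has measure at least $(\varepsilon-2\zeta)/(1+\varepsilon)$. Choose $t$ in this set with the least $\hat I(t)$. Then

$$I(z(t))\le\frac{(1+\zeta)(1+\varepsilon)}{\varepsilon-2\zeta}\,I^*\le(2+1/\varepsilon)\,I^*.$$

Compute a stabilizing $z'$ with $c(z')\le c^*+\zeta B$, and return the entrywise minimum $z=\min(z',z(t))$. It is stabilizing by (3), and $I(z)\le I(z(t))$ by Lemma 1. Its cost is at most $c(z')+c(z(t))\le c^*+(1+\varepsilon)B$. ∎

### S3.3. Hardness of Lockdown Design

The reduction passes through a problem about colored cuts. A *cut* is a set of arcs that meets every path from the source to the sink.

**Lemma 8.** *Fix $\delta\in(0,1)$. For a suitable $\xi$, a Label Cover instance can be converted in polynomial time into a series-parallel directed network with the following properties. Each arc has one of $U$ colors, every color occurs, and path lengths are bounded by a constant depending on $\delta$.*

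- *For a YES instance, some cut has exactly one arc of each color.*
- *For a NO instance, every cut contains $U$ arcs that together use at most $\delta U$ colors.*

*Proof.* Let $L=\lceil2/\delta\rceil$ and $\xi=1/(2L^2)$. Choose a constant $D$ with $(1-4^{-L}/2)^D\le\delta/2$.

Let $\Omega$ be the set of pairs $(uv,x)$, where $uv$ is an edge and $x\in\{0,1\}^\Sigma$. For a left vertex $u$, a right vertex $v$ and a label $a$, define

$$X_{u,a}=\{(uv',x)\in\Omega:x_{\pi_{uv'}(a)}=0\},\qquad X_{v,a}=\{(u'v,x)\in\Omega:x_a=1\}.$$

For any labeling $\ell$, the sizes of the sets $X_{v,\ell(v)}$, over all vertices $v$, sum to $|\Omega|$. If $\ell$ satisfies every edge, these sets partition $\Omega$.

Let $\mathcal N_0$ be one arc, colored by the empty word. Build $\mathcal N_j$ in three steps.

1. For each vertex $v$ and label $a$, join in parallel one copy of $\mathcal N_{j-1}$ for each $\omega\in X_{v,a}$. Prefix $\omega$ to the colors in that copy.
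2. For each $v$, join these $|\Sigma|$ blocks in series.
3. Join the resulting networks in parallel.

We output $\mathcal N_D$. It has $(|\Sigma||\Omega|)^D$ arcs, and its source-to-sink paths have length $|\Sigma|^D$. Each $(uv,x)$ lies in $X_{u,a}\cup X_{v,\pi_{uv}(a)}$ for any $a$, so all $U=|\Omega|^D$ colors occur.

Define a *selection* recursively. In $\mathcal N_0$ it is the single arc. In $\mathcal N_j$, choose a labeling $\ell$, and then a selection in every copy belonging to a block $(v,\ell(v))$. By induction, every selection is a cut with $|\Omega|^j$ arcs, and every cut contains a selection. In a YES instance, using a satisfying labeling throughout gives each color exactly once.

Now fix a selection in a NO instance, and draw a color $(\omega_1,\dots,\omega_D)$ uniformly. Let $V_j$ count the copies of $\mathcal N_{D-j}$ that the selection uses and whose color prefix is $(\omega_1,\dots,\omega_j)$. Thus $V_0=1$, and the color occurs in the selection exactly when $V_D>0$.

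Given the prefix, these copies carry labelings $\ell_1,\dots,\ell_{V_j}$. If $\omega_{j+1}=(uv,x)$, then

$$V_{j+1}=\sum_{i=1}^{V_j}\Big(\mathbf 1[x_{\pi_{uv}(\ell_i(u))}=0]+\mathbf 1[x_{\ell_i(v)}=1]\Big).$$

Hence $(V_j)$ is a nonnegative martingale, and it ever exceeds $L$ with probability at most $1/L$.

Suppose that $V_j\le L$. For each pair $i,i'$, using $\ell_i$ on the left and $\ell_{i'}$ on the right satisfies at most a fraction $\xi$ of the edges. So for at least half of the edges $uv$, the sets $\{\pi_{uv}(\ell_i(u))\}_i$ and $\{\ell_i(v)\}_i$ are disjoint. For such an edge, with probability at least $4^{-L}$ the vector $x$ equals $1$ on the first set and $0$ on the second. This makes $V_{j+1}=0$. Therefore

$$\mathbb P(V_D>0)\le1/L+(1-4^{-L}/2)^D\le\delta.\qquad∎$$

We now turn this network into an epidemic. By decreasing $\phi$ slightly, we may assume that it is rational. Choose $\delta$ such that $1/\delta$ is an integer and $5\delta<1+\phi-\lambda$. Let $T$ be the number of arcs given by Lemma 8. We may assume that $T$ and $U$ exceed any given constant, since bounded instances can be solved directly.

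**Roads.** Fix an integer $q>1/\varepsilon$. Let $i(e)$ be the largest number of arcs that follow $e$ on a path. Replace each arc $e$ by a *road*, which is a chain of

$$n_e=T^q(5/\delta)^{i(e)}$$

locations, each with $c_l=1/n_e$. Along any path, the roads after $e$ have total length at most $\delta n_e/4$.

Number the road locations $1,\dots,\nu$ in topological order. Add an origin $0$, a terminal $\nu+1$, a city $*$, and one *club* $\chi$ for each color $\chi$. These added locations have $c_l=1$. The number of locations satisfies $T^q\le n=O(T^{q+1})$. Set $B=\delta U$, so that $B\ge1\ge\bar c/n$.

For $1\le l\le\nu+1$, let $P_l$ be the set of immediate predecessors of $l$:

- inside a road, $P_l$ contains the previous location;
- at the start of a road, it contains the last locations of all roads entering that junction, or $0$ if the junction is the source;
- $P_{\nu+1}$ contains the last locations of all roads entering the sink.

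Define the *gain* $\psi_l=(1+\delta-\delta^2)^{n_e}$ if $l$ is the last location of road $e$, and $\psi_l=1$ otherwise.

**Populations and travel.** Take $\beta^{\rm s}=\kappa=0$, $r^{\rm a}=r^{\rm s}=1$ and $\alpha=1/2$. At the origin, half the residents are initially infected and half are susceptible. Everyone else is susceptible.

We specify $\sigma=\beta^{\rm a}\tau$, and then take $\beta^{\rm a}$ to be the largest row sum of $\sigma$. Let $\Lambda=2^n$, and let $\eta>0$ be a small rational chosen below. If color $\chi$ has $T_\chi$ roads, put

$$\vartheta=\phi\delta(1-2\delta),\qquad a_\chi=\frac1{2(T_\chi-\vartheta)}\in\Big[\frac1{2T},1\Big].$$

Also put $\mu_l^0=|P_l|\eta^{2l-1}$ for $1\le l\le\nu+1$. The populations and the nonzero rates are as follows.

- For $0\le l\le\nu+1$, set $N_l=\eta^{2l}$.
- For $1\le l\le\nu+1$, set $\sigma_{ll}=|P_l|\psi_l$, and $\sigma_{jl}=\eta^{2(l-j)-1}$ for $j\in P_l$.
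- For the city, set $\sigma_{\nu+1,*}=\Lambda/N_{\nu+1}$ and $N_*=\Lambda\sigma_{\nu+1,*}/\eta^2$.
- For each club, set $N_\chi=\eta^{2\nu+2}$. At each road location $l$ of color $\chi$, let $\sigma_{\chi l}$ be $(a_\chi c_l\mu_l^0/N_\chi)^{1/2}$, rounded down to a rational with relative error at most $\eta$.
- Set $\sigma_{00}=\sigma_{**}=\sigma_{\chi\chi}=\eta$.

The diagonal of $\sigma$ is positive and its graph is weakly connected, so $A_{\mathbf 1}$ is strongly connected. Multiplying all populations by a common denominator would make them integers and would only rescale $I$.

Call a quantity *negligible* if its absolute value is at most $\eta\,2^{\mathrm{poly}(n)}$, where the polynomial does not depend on $\eta$ or $z$. We can make such quantities smaller than the tolerances below with an $\eta$ of polynomial bit length. The whole instance then has polynomial size.

Let $\mu_l=\sum_jN_j\sigma_{jl}$. For $1\le l\le\nu+1$, each predecessor contributes $\eta^{2l-1}$ to this sum, for a total of $\mu_l^0$. The residents contribute $\eta\psi_l\mu_l^0$, and a club contributes at most $\eta\mu_l^0$. Since $\psi_l\le2^n$, the quantity $\mu_l/\mu_l^0-1$ is negligible.

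The next lemma shows that the clubs determine stability.

**Lemma 9.** *Let $\Delta_\chi(z)=\sum c_l(1-z_l)$, summed over the road locations of color $\chi$. If $\Delta_\chi\ge\phi\delta(1-\delta)$ for all $\chi$, then $z$ is stabilizing. If $z$ is stabilizing, then $\Delta_\chi\ge\phi\delta(1-3\delta)$ for all $\chi$. Moreover, $c^*\le\phi B$.*

*Proof.* Stability means $R(z)\le1/2$, where $R(z)=\beta^{\rm a}\rho(\mathrm{diag}(s(0))A_z)$. Cyclically permuting the factors shows that $R(z)$ is the largest eigenvalue of $\sum_jv_jv_j^\top$, where $v_j\ge0$ and

$$v_j(l)^2=z_l\,s_j(0)\,\sigma_{jl}\cdot\frac{N_j\sigma_{jl}}{\mu_l}.$$

If $j$ is not a club, each of these numbers is negligible. It is at most $\eta$ when $\sigma_{jl}\le\eta$ or $(j,l)=(\nu+1,*)$. In the remaining case $j=l$, it is at most $n\psi_l^2\eta$.

The vectors of the clubs have disjoint supports. Hence, up to a negligible error,

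$$R(z)=\max_\chi\ a_\chi\sum_{l\text{ of color }\chi}c_lz_l=\frac12+\max_\chi\ a_\chi(\vartheta-\Delta_\chi).$$

Making the error at most $\phi\delta^2/(2T)$ proves the first two claims.

For the last claim, set $z_l=1/(1+\phi\delta)$ on one road of each color, and $z_l=1$ elsewhere. This costs $\phi B$ and gives $\Delta_\chi\ge\phi\delta(1-\delta)$. ∎

We now show that the roads determine the number of infections. Write $C_e(z)=\sum_{l\in e}c_l(1/z_l-1)$ for the spending on road $e$, and call $e$ *open* if $C_e(z)\le\delta-\delta^2$. To *close* a road is to set $z_l=1/(1+\delta)$ along it, at cost $\delta$.

**Lemma 10.**

1. *If $z$ closes the roads of a cut and equals $1$ elsewhere, then $I(z)\le6\Lambda\,4^Te^{-\delta^2T^q/4}$.*
2. *If $c(z)\le2B$ and some source-to-sink path consists of open roads, then $I(z)\ge\Lambda/(8n^3)$.*

*Proof.* Let $Y_j$ be the fraction of residents of $j$ who are ever infected. By Lemma 1, for $j\ne0$,

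$$Y_j=f\Big(\sum_l\sigma_{jl}p_l\Big),\qquad\text{where }\ p_l=z_l\sum_i\frac{N_i\sigma_{il}}{\mu_l}Y_i\le1.$$

Consider the city first. We have $\mu_*=\Lambda+\eta N_*\le2\eta N_*$ and $Y_*=f(\eta p_*)$, so $\mu_*p_*/4\le N_*Y_*\le\mu_*p_*$. Also $\mu_*p_*=z_*(\Lambda Y_{\nu+1}+\eta N_*Y_*)$. For $\eta\le1/2$, it follows that

$$\tfrac14z_*\Lambda Y_{\nu+1}\le N_*Y_*\le\mu_*p_*\le2\Lambda Y_{\nu+1}.\tag{8}$$

In particular, $\sigma_{\nu+1,*}\,p_*\le2\eta$.

For $1\le l\le\nu+1$, the exposure of residents of $l$ away from home is therefore negligible. At home, their exposure $\sigma_{ll}p_l$ differs negligibly from $\psi_lz_l\sum_{j\in P_l}Y_j$. Define

$$y_0=Y_0\in[\tfrac12,1],\qquad y_l=f\Big(\psi_lz_l\sum_{j\in P_l}y_j\Big).$$

Each of the at most $n$ steps of this recursion magnifies errors by at most $n2^n$. So $Y_{\nu+1}-y_{\nu+1}$ is negligible. We choose $\eta$ so that this difference is at most $1/\Lambda$ in absolute value, and the total population outside the city is at most $2$.

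For part 1, expand $y_l\le\psi_lz_l\sum_{j\in P_l}y_j$ backward from $\nu+1$. Stop each branch as soon as it has traversed a closed road $e$, and bound the sum over predecessors there by $T$. Every branch stops, because the closed roads form a cut. There are at most $2^T$ branches.

The closed road contributes the factor

$$\Big(\frac{1+\delta-\delta^2}{1+\delta}\Big)^{n_e}\le e^{-\delta^2n_e/2}.$$

The roads after it have total length at most $\delta n_e/4$, so they contribute at most $e^{\delta^2n_e/4}$. Thus

$$y_{\nu+1}\le\bar y:=4^Te^{-\delta^2T^q/4}.$$

Since $n\ge T^q$, we have $\Lambda\bar y\ge1$. Now (8) gives $I(z)\le2+2\Lambda(\bar y+1/\Lambda)\le6\Lambda\bar y$.

For part 2, the arithmetic-geometric mean inequality gives $\prod_{l\in e}z_l\ge(1+C_e)^{-n_e}$. The gain of a road sits at its last location. Hence the product of $\psi_lz_l$ over any final segment of an open road is at least $1$.

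Since $f(h)\ge h/(1+h)$, consecutive locations $j,l$ on the open path satisfy

$$\frac1{y_l}\le1+\frac1{\psi_lz_l}\cdot\frac1{y_j}.$$

Iterating from the origin gives $1/y_{\nu+1}\le(\nu+3)/z_{\nu+1}\le n/z_{\nu+1}$. The cost bound forces $z_{\nu+1}$ and $z_*$ to be at least $1/(1+2B)\ge1/n$. Thus $Y_{\nu+1}\ge n^{-2}-2^{-n}\ge1/(2n^2)$, and (8) completes the proof. ∎

*Proof of Theorem 2, part 2.* By Lemma 9, the instance satisfies $c^*\le\phi B$. Run the supposed algorithm on it, obtaining $z$. We claim that the Label Cover instance is a YES instance exactly when $z$ leaves no open source-to-sink path. That condition can be checked in polynomial time.

In a YES instance, close a cut with one road of each color. This costs $B$ and is stabilizing by Lemma 9, so Lemma 10, part 1, bounds $I^*$. If $z$ left an open path, Lemma 10, part 2, would give

$$\frac{I(z)}{I^*}\ge\frac{e^{\delta^2T^q/4}}{48\,n^3\,4^T}>2^{n^{1-\varepsilon}}.$$

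The last inequality holds for large $T$, because $q\ge2$ and $(q+1)(1-\varepsilon)<q$. This contradicts the algorithm's guarantee.

In a NO instance, suppose that a stabilizing $z$ leaves no open path. The roads that are not open form a cut. By Lemma 8, some $U$ of them use at most $\delta U$ colors, and the spending on each exceeds $\delta(1-\delta)$.

At least $(1-\delta)U$ colors do not occur among these $U$ roads. By Lemma 9 and the inequality $1/z_l-1\ge1-z_l$, the spending on each such color is at least $\phi\delta(1-3\delta)$. The two expenditures fall on disjoint sets of locations, so

$$c(z)\ge\delta U\big[(1-\delta)+\phi(1-\delta)(1-3\delta)\big]\ge(1+\phi-5\delta)B.\tag{9}$$

This exceeds $\lambda B$, again contradicting the guarantee. ∎

*Proof of Corollary 3.* Let $J^*$ be the optimal value. For a small $\zeta>0$, compute a stabilizing $z'$ with $c(z')\le(1+\zeta)c^*\le(1+\zeta)J^*$.

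Any stabilizing lockdown at least as good as $z'$ has cost between $\bar c/n$ and $c(z')+w\sum_iN_i$. Apply Proposition 4 to a geometric sequence of budgets, with ratio $1+\zeta$, that covers this interval. Among all steps of all outputs, choose one minimizing $c(z(t))+w\hat I(t)$. This quantity is at most $(1+\zeta)^2J^*$. The lockdown $\min(z',z(t))$ is stabilizing, and its objective is at most $[(1+\zeta)+(1+\zeta)^2]J^*$. This gives the approximation algorithm.

For hardness, use the construction with $\phi=1$, $q=2$, $5\delta<\varepsilon$ and $w=16n^3B/\Lambda$. Lemma 9 gives $c^*\ge(1-3\delta)B\ge1\ge\bar c/n$ for large instances. In a YES instance, $J^*\le(1+o(1))B$ by Lemma 10, part 1. A $(2-\varepsilon)$-approximation then has objective below $(2-5\delta)B$. It therefore costs less than $(2-5\delta)B$ and, by Lemma 10, part 2, leaves no open path. By (9), no stabilizing lockdown in a NO instance has both properties. ∎
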